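# Timely Tracking of Highly Contagious Infections on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider timely tracking of an infection that spreads over a contact network of $n$ people. Each person is infected from outside at a small rate of at most $\lambda$, undetected people infect their contacts, and people who test positive are isolated. A health care provider has a long-term budget of $C$ tests per person per unit time, and wants to minimize the average difference between the true and the estimated infection status. Bastopcu and Ulukus evaluated this model for two people tested at fixed rates, and left larger populations open. We treat arbitrary $n$ and all adaptive policies, with error-free and instantaneous tests.

Fix $\delta\in(0,1/2)$ and a degree bound, and let the ratio of the transmission rate to the recovery rate be large enough in terms of these two. For $C\ge\lambda^{1/2-\delta}$, we show that random testing at rates given by a convex program, combined with contact tracing, is near-optimal on every network. With $O(\log(1/\lambda))$ times the budget, it achieves the optimal average difference up to a constant factor and an additive $O(\lambda)$. Next, we consider large random regular networks with equal outside infection rates. There, the optimal average difference is $\Theta(\lambda/C)$ for $\lambda^{1/2-\delta}\le C\le1$, but it stays above a positive constant for $C\le\lambda^{1/2+\delta}$. Fixed-rate testing needs a budget of order at least $1/\log(1/\lambda)$ to go below this constant. Finally, if tests also reveal past infections, the near-optimality result holds for all transmission and recovery rates.

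## I. Introduction

We consider the problem of following an infectious disease in real time when people pass it to each other. A health care provider learns the status of a person only by testing, and isolates those whose last test was positive. Testing therefore changes the process being tracked: a missed infection is an estimation error, and it also creates further errors. The question is how a limited number of tests should be spent, and how small the error can then be.

The model is due to Bastopcu and Ulukus [1]. For independent people, they found the long-term average difference between the true and the estimated status, and optimized Poisson test rates. For dependent infections, they evaluated the 16-state Markov chain of two people numerically, and proposed $n>2$ as a research direction. With $n$ people, the chain has $4^n$ states. Poisson testing also becomes restrictive, since a positive result carries information about a person's contacts.

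Timely tracking of Markov sources has since been studied with heterogeneous sources [2], improved estimators [3] and joint sources [4]. In these works, sampling does not affect the source. Curing an epidemic on a graph has been studied with exact [5] and noisy [6] state information. Surveillance has been designed by simulation [7] and by convex optimization of a risk measure [8]. An abrupt loss of control under limited testing was observed in simulations in [9].

Apart from [1], the works closest to ours are [10] and [11]. Reference [10] balances the cost of surveillance against the cost of eradicating repeatedly introduced pests, which is the balance behind our threshold. Reference [11] analyzes a branching model in which one detection removes an entire cluster, as in forest-fire models [12], and shows that fragmentation of the clusters can defeat tracing. Different from these works, we pay for every tracing test, allow outbreaks to interact on a general bounded-degree network, and prove lower bounds against every adaptive policy.

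In this paper, we assume that outside infections are rare and that tests are error-free and instantaneous. For the first two results below, we also assume that the transmission rate $\beta$, the recovery rate $\mu$ and the degree bound $d$ satisfy
$$\beta/\mu\ \ge\ d^{K_0/\delta},\tag{1}$$
where $\delta\in(0,1/2)$ is arbitrary and $K_0$ is a large absolute constant.

- For $C\ge\lambda^{1/2-\delta}$ and every network, a convex program involving only single uncontrolled outbreaks determines the optimal average difference. The losses are a constant factor, an additive $O(\lambda)$, and a logarithmic factor in the budget (Theorem 1).
- On large random regular networks with equal outside infection rates, the optimum is $\Theta(\lambda/C)$ for $\lambda^{1/2-\delta}\le C\le1$ and $\Theta(1)$ for $C\le\lambda^{1/2+\delta}$. The policies of [1] remain at $\Theta(1)$ up to a budget of order $1/\log(1/\lambda)$ (Theorems 2 and 3, Corollary 1).
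- If tests also reveal past infections, the first result holds without (1) (Theorem 4).

The square root has a simple explanation. Random testing at rate $s$ finds an outbreak after about $1/s$ units of infected person-time. The error is then about $\lambda/s$, and so is the rate of tests needed to clear the outbreaks. The total rate $s+\lambda/s$ is at least $2\sqrt\lambda$. The proofs must show that tracing succeeds even though recoveries erase the trail, and that no other use of tests or isolation does much better.

## II. System Model

We consider $n$ people who are the vertices of a graph $G$ with maximum degree at most $d$, where $d\ge3$. We write $x_i(t)=1$ if the $i$th person is infected, and $x_i(t)=0$ otherwise. The estimate $\hat x_i(t)$ is the result of that person's last test. Everyone is healthy at time 0, and the provider may choose the initial estimates.

A person is *marked* if $\hat x_i(t)=1$, *undetected* if infected and unmarked, and *busy* if infected or marked. We denote the set of undetected people by $U_t$. Marked people are isolated, so the transitions are as follows.

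- A healthy person, marked or not, is infected from outside at rate $\lambda_i\le\lambda$.
- An undetected person infects each healthy unmarked neighbor at rate $\beta>0$.
- An infected person recovers at rate $\mu>0$.

For two identical neighbors, this is the model of [1, Section VI], where $\beta$ is called $\lambda_{12}$.

A policy knows $G$ and the rates. It decides whom to test and when, as a possibly random function of the earlier results. It may perform several tests in succession at one instant. For an importance factor $\theta\in(0,1)$, its average difference is
$$\Delta=\limsup_{T\to\infty}\frac1{nT}\sum_{i=1}^n\mathbb E\int_0^T\Big[\theta\,(x_i(t)-\hat x_i(t))^++(1-\theta)(\hat x_i(t)-x_i(t))^+\Big]dt .$$
Let $N(T)$ be the number of tests up to time $T$. We formulate the following problem,
$$\Delta^*(C)=\inf\ \Delta\qquad\text{s.t.}\qquad\limsup_{T\to\infty}\frac{\mathbb E[N(T)]}{nT}\le C .\tag{2}$$
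We call the left side of the constraint the *test rate*. A *Poisson policy*, as in [1], tests the $i$th person at a fixed rate $s_i$ when unmarked and $c_i$ when marked. It is feasible in (2) whenever $\sum_i(s_i+c_i)\le nC$.

We use the graphical construction of the contact process [13]. Each person carries Poisson *imports* of rate $\lambda_i$ and *recovery events* of rate $\mu$. Each ordered pair of neighbors carries Poisson *arrows* of rate $\beta$. A point $(i,t)$ is *joined* to $(j,t')$ if a path leads from one to the other, moving forward in time, following arrows, and avoiding recovery events. It is joined to time $t'$ if this holds for some $j$. The *free outbreak* $A^i_t$ is the set of $j$ such that $(i,0)$ is joined to $(j,t)$. It ignores testing and isolation.

Throughout, $K$ denotes a constant that may change from line to line, and all results are for $\lambda\le\lambda_0$. Unless stated otherwise, $K$ and $\lambda_0$ depend only on $d,\delta,\beta,\mu,\theta$, and not on $n$ or $G$. For a vector $z$, we write $z(A)=\sum_{j\in A}z_j$ and $\bar z=\frac1n\sum_jz_j$. We set
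$$\tau=\frac1{\beta d},\qquad R=\Big\lfloor\frac{\delta\log(1/\lambda)}{\log d}\Big\rfloor-1 .$$
The ball $B(i)$ of radius $R$ around $i$ contains at most $d^{R+1}\le\lambda^{-\delta}$ people, and $(R-1)!$ grows faster than every power of $1/\lambda$.

Under any policy, the long-term fraction $u$ of undetected people is at most $\Delta/\theta$. Infections occur at rate at most $\lambda+\beta du$ per person and last $1/\mu$ on average. The fraction of healthy marked people is at most $\Delta/(1-\theta)$. Thus, in long-term average,
$$\text{infection rate per person}+\text{fraction of busy people}\ \le\ K(\Delta+\lambda).\tag{3}$$

In the next section, we describe a policy and bound its average difference.

## III. Average Difference Analysis

Give the $j$th person an independent Poisson clock of rate $s_j$. Let $\sigma$ be the first time at which the clock of a current member of $A^i$ rings. The expected person-time of the outbreak before $\sigma$ is
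$$F_i(s)=\mathbb E\int_0^\infty|A^i_t|\exp\Big(-\int_0^ts(A^i_r)\,dr\Big)dt ,\tag{4}$$
and we define $\Psi(s)=\frac1n\sum_i\lambda_iF_i(s)$.

If all $s_j\ge s_{\min}>0$, rings occur in the outbreak at rate at least $s_{\min}|A_t^i|$. Hence, from any stopping time on,
$$\text{expected remaining person-time before }\sigma\ \le\ 1/s_{\min}.\tag{5}$$

The policy $P(s)$ has two parts.

- *Surveillance.* The $j$th person has a clock of rate $s_j+\lambda$, and is tested at each ring if unmarked.
- *Tracing.* A round takes place at every multiple of $\tau$. All people who are marked at its start are *centers*. Everyone within distance $R$ of a center is tested once, and everyone who tests positive becomes a center. The round ends when no such person is left untested.

Marks are removed only in rounds. To show that a round clears an outbreak, we need to rule out long healthy gaps in it. The next lemma does so by adapting the contour argument for oriented percolation [14, Section 10] to infections that arrive at stopping times.

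**Lemma 1.** *Let $\ell=(\beta\mu)^{-1/2}$ and $\eta=K_1(\mu/\beta)^{1/240}$, where $K_1$ is a suitable absolute constant. Let $\pi=(\pi_1,\dots,\pi_R)$ be a simple path in $G$ with $R\ge3$, and let $T>0$.*

*(a) Let $t_1,\dots,t_R$ be stopping times with minimum $t_0$. Given the history up to $t_0<\infty$, the probability that all $t_j\le t_0+T$ and no $(\pi_j,t_j)$ is joined within $\pi$ to time $t_0+T$ is at most $(3+T/\ell)\eta^R$.*

*(b) The probability that $(\pi_1,0)$ is not joined within $\pi$ to time $T$ is at most $\eta+(3+T/\ell)\eta^R$.*

**Proof:** We may take $t_0=0$ and $\eta\le1$. Call the site $(j,k)$ *open* if, during $(k\ell,(k+1)\ell]$, there is an arrow from $\pi_j$ to each of its neighbors on $\pi$, and there is no recovery event at $\pi_j$ or at these neighbors. A site is closed with probability at most
$$\epsilon=3\mu\ell+2e^{-\beta\ell}\le5\sqrt{\mu/\beta}.$$

Sites in one row that are at least three columns apart are independent. Let $\Sigma$ be a random set of sites whose part $\Sigma_k$ in row $k$ is known at time $k\ell$. The partial products of $\epsilon^{-|\Sigma_k|/3}\,\mathbb 1\{\Sigma_k\text{ is closed}\}$ form a supermartingale, so
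$$\mathbb P(|\Sigma|\ge m\text{ and all sites of }\Sigma\text{ are closed})\le\epsilon^{m/3}.\tag{6}$$

Extend the columns to $\mathbb Z$ by reflection at $1$ and $R$. The *cluster* of $(j,k)$ consists of that site and all sites reachable from it by steps $(v,w)\to(v\pm1,w+1)$ out of open sites. If the cluster reaches row $w$, then $(\pi_j,k\ell)$ is joined within $\pi$ to time $w\ell$.

For a finite cluster, surround each site by the diamond whose corners are at distance one from it. The *contour* is the outer boundary of the union of these diamonds, traversed counterclockwise. It is a closed walk of at least four diagonal steps through $(j,k-1)$, and half of its steps go left.

Each leftward step runs along an upper side of a diamond whose site is closed and lies in a row at least $k$. A diamond has two upper sides. Folding the columns back onto $\{1,\dots,R\}$ is at most two-to-one on $R+1$ consecutive columns. Thus, a piece of contour with at most $R$ steps, of which $m$ go left, specifies at least $m/4$ distinct closed sites.

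Assume that the event in (a) occurs. Call $j$ *quick* if $\pi_j$ has a recovery event in $(t_j,t_j+\ell]$. If $j$ is not quick, then the cluster of $(j,\lceil t_j/\ell\rceil)$ lies in the rows below $T/\ell$. Let $m_j$ be the length of its contour. There are three cases.

*At least $R/2$ indices are quick.* The number $N$ of recovery events in the $R$ windows has compensator at most $R\mu\ell$. The exponential martingale gives $\mathbb E[(1+1/(\mu\ell))^N]\le e^R$. This case therefore has probability at most $e^R(\mu\ell)^{R/2}$.

*Some $m_j$ exceeds $R$.* By averaging, some $R$ consecutive steps of that contour include at least $R/2$ leftward steps. Up to the period of the reflection, there are at most $2R(3+T/\ell)4^R$ such pieces. By (6), each occurs with probability at most $\epsilon^{R/24}$.

*At least $R/2$ indices are not quick and have $m_j\le R$.* The closed sites specified by the $j$th contour lie in the columns $[j-m_j/2,\,j+m_j/2]$, also after folding. Select disjoint intervals from these greedily, longest first. Each of the indices is within distance $m_j$ of a selected $j$, so $\sum(2m_j+1)\ge R/2$ over the selected indices. The selected contours thus have total length $m\ge R/5$, and specify at least $m/8$ distinct closed sites.

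There are at most $2^R8^m$ choices of indices, lengths and shapes. For a fixed choice, (6) applies, since each $\lceil t_j/\ell\rceil$ is a stopping time and no specified site lies below its starting row. This case has probability at most $2^R\sum_{m\ge R/5}(8\epsilon^{1/24})^m$.

Adding the three bounds proves (a) for a large enough $K_1$. For (b), the contour of $(1,0)$ is either longer than $R$, which is the second case, or has length at most $R$. The latter has probability at most $\sum_{m\ge4}(4\epsilon^{1/24})^m\le\eta$. ∎

We now fix $K_0$ so that (1) implies $2d\eta\le d^{-10/\delta}$. In particular, $\eta\le1/8$, $\mu/\beta\le\delta$, and $(2d\eta)^R\le K\lambda^{10}$.

**Lemma 2.** *Assume (1). For every $s\ge0$, the policy $P(s)$, started with no marks, has $\Delta\le K(\Psi(s)+\lambda)$ and test rate at most $\bar s+K\lambda^{-\delta}(\Psi(s)+\lambda)$.*

**Proof:** Consider a person $i$ who is undetected at some stopping time. Condition on the past, and measure time from that instant. Let $A_t$ be the free outbreak from this point. Let the *family* $D_t\subseteq A_t$ consist of the people reached by paths that never sit on a marked person. Then $D_t\subseteq U_t$, and every undetected person belongs to the family of some import.

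Let $\rho$ be the first time at which $A_t$ contains a marked person, and let $\zeta$ be the time of the first round at or after $\rho$. We write $D_\zeta$ for the family after this round, with $D_\zeta=\emptyset$ if $\rho=\infty$. Before $\rho$, we have $D_t=A_t$. Hence $\rho\le\sigma$, where $\sigma$ is the first surveillance ring in $A$.

*Size of the outbreak.* Let $Z$ be the number of people who belong to $A$ at some time up to $\zeta$. By (4) and (5), the expected person-time before $\sigma$ is at most $f=\min\{F_i(s),1/\lambda\}$. The number of infections in $A$ before $\sigma$ has mean at most $\beta df$. It is also dominated by a geometric variable of mean $\beta d/\lambda$, since infections occur at rate at most $\beta d|A_t|$ and rings at rate at least $\lambda|A_t|$.

Between $\rho$ and $\zeta$, the growth is dominated by a Yule process of rate $\beta d$ run for time $\tau$. Therefore,
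$$\mathbb E[Z]+\mathbb E\int_0^\zeta|D_t|\,dt\le K(1+f),\qquad\mathbb E[Z^2]\le K\lambda^{-2}.\tag{7}$$

*Failure of the round.* Let $H$ be the connected set of people who belong to $D$ at some time up to $\zeta$. The marked person in $A_\rho$ is a center of the round, and is in $H$ or adjacent to it. If $D_\zeta\ne\emptyset$, some member of $H$ was not tested, and so is at distance more than $R$ from all centers.

Follow a simple path in $H$ from this member to a person within distance one of a center. Let $\pi$ consist of the $R$ people who come right after the last person at distance more than $R$ from the centers. Their distances from the set of centers lie between $1$ and $R$. Thus, all of them are tested in the round, and none is a center.

Let $t_j\le\zeta$ be the first time at which $\pi_j$ belongs to $D$. Suppose that some $(\pi_j,t_j)$ is joined within $\pi$ to time $\zeta$. The joining path lies in $A$, so it meets no marked person before $\rho$. It meets none in $[\rho,\zeta)$ either, since such a person would be a center. Its endpoint then tests positive and becomes a center, which is a contradiction.

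Thus, if $D_\zeta\ne\emptyset$ and $\rho\le\lambda^{-2}$, the event in Lemma 1(a) occurs for some path, with $T=\lambda^{-2}+\tau$. For a fixed path, we set $t_j=\infty$ if $\pi_j\notin H$. The expected number of paths with $t_0<\infty$ is at most $Rd^R\,\mathbb E[Z]$. Also, $\mathbb P(\lambda^{-2}<\rho<\infty)\le e^{-1/\lambda}$. Hence,
$$\mathbb P(D_\zeta\neq\emptyset)\le e^{-1/\lambda}+K\lambda^{-3}(2d\eta)^R\le K\lambda^7 .$$
By (7) and the Cauchy–Schwarz inequality, $\mathbb E|D_\zeta|\le K\lambda^{5/2}$.

*Total error and test rate.* After $\zeta$, the family is the union of the families of its surviving members. Fix a finite horizon, and let $M$ be the supremum, over starting points and histories, of the expected person-time of a family up to that horizon. Then $M\le K/\lambda+K\lambda^{5/2}M$, so $M\le K/\lambda$ for every horizon.

An import at $i$ therefore causes expected person-time at most $K(1+F_i(s))$. Summing over imports gives $u\le K(\Psi(s)+\lambda)$. The infection rate per person, which is at most $\lambda+\beta du$, obeys the same kind of bound.

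Each infection leads to at most $\tau$ units of time during which the person is healthy and marked. This gives the bound on $\Delta$. A center must have been infected at some time since the previous round, so each infection accounts for at most $2+1/(\mu\tau)$ centers on average. Each center causes at most $\lambda^{-\delta}$ tests. This gives the bound on the test rate. ∎

In the next section, we choose $s$ and compare $P(s)$ with all other policies.

## IV. Optimization of Average Difference

Lemma 2 suggests the following problem,
$$\Phi(C)=\min_{s\ge0}\ \Psi(s)\qquad\text{s.t.}\qquad\sum_{i=1}^ns_i\le nC .\tag{8}$$
By (4), $\Psi$ is a mixture of exponentials of linear functions of $s$, so (8) is a convex problem. Its KKT conditions have a threshold form: $-\partial\Psi/\partial s_j$ takes a common value for all people with $s_j>0$, and is no larger for the others. Uniform rates and (5) give $\Phi(C)\le\lambda/C$.

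For the lower bound, we use the fact that a policy cannot react to a new outbreak before the outbreak meets a test or a busy person. Let $\varphi_i$ be the first time by which some path from $(i,0)$ has followed $R$ arrows within a time interval of length $\tau$.

The first of these arrows leaves a member of $A^i$, and such arrows occur at rate at most $\beta d|A^i_t|$. The expected number of ways to follow $R-1$ further arrows within time $\tau$ is at most $(\beta d\tau)^{R-1}/(R-1)!$. Thus, for every stopping time $\sigma$,
$$\mathbb P(\varphi_i<\sigma)\le\frac{\beta d}{(R-1)!}\,\mathbb E\int_0^\sigma|A^i_t|\,dt .\tag{9}$$

**Lemma 3.** *Let $\beta$ and $\mu$ be arbitrary. For every policy with test rate at most $C$, there are vectors $a,z\ge0$ with*
$$\bar a\le K\lambda^{-\delta}(\Delta+\lambda),\qquad\bar z\le C+K\lambda^{-\delta}(\Delta+\lambda),$$
*such that $\Delta\ge\frac\theta n\sum_i\lambda_ig_i$, where*
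$$g_i=\mathbb E\int_0^{\varphi_i}|A^i_t|\Big(1-a_i-\int_0^tz(A^i_r)\,dr\Big)^+dt .$$

**Proof:** Choose horizons $T\to\infty$ along which, for each person $j$, the expected test rate, infection rate and fraction of time spent busy all converge. Let $v_j$ be the limiting test rate. Let $b_j$ be the busy fraction plus $\tau/2$ times the infection rate.

A person becomes busy only by becoming infected. Hence $b_j$ bounds, in time average, the probability that $j$ is busy at some point of an interval of length $\tau/2$. We set
$$a_i=b(B(i)),\qquad z_i=v_i+2a_i/\tau .$$
The bounds on $\bar a$ and $\bar z$ follow from (3).

Give each import its own label, and let each newly infected person inherit the label of the source of the infection. The undetected person-time is the sum of the person-times of the labels. By the Mecke equation [15, Theorem 4.1], we obtain its expectation by inserting an extra import at $(i,t_0)$, computing the expected undetected person-time of its label, and integrating against $\lambda_i\,dt_0$.

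Take a run $X$ of the system without the extra import, and an independent free outbreak $A$ started from $i$ at time $t_0$. We index $A$ by its age. Say that the two *meet* when a current member of $A$ is busy in $X$ or is tested in $X$.

Before they meet, add the members of $A$ to $X$ as undetected people. The combined process has the transition rates of the system with the extra import, and the policy sees the same results as in $X$. We may therefore couple the two systems so that, until the meeting, the new label is carried exactly by $A$.

Fix the realization of the outbreak and an age $t<\varphi_i$, and average over $t_0$. In the limit, the expected number of tests on members of $A$ by age $t$ is at most $\int_0^tv(A_r)\,dr$.

To count meetings with busy people, divide the ages into slots of length $\tau/2$. Each person $j$ who belongs to $A$ during a given slot contributes probability at most $b_j$. Since $t<\varphi_i$, those in the first slot lie in $B(i)$ and contribute at most $a_i$ in total.

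If $j$ belongs to $A$ in a later slot, at an age at most $t$, then the path leading to $j$ lies in $B(j)$ throughout the preceding slot. The later slots therefore contribute at most
$$\frac2\tau\int_0^t\sum_jb_j\,\mathbb 1\{A_r\cap B(j)\ne\emptyset\}\,dr\le\frac2\tau\int_0^ta(A_r)\,dr .$$

The averaged probability of a meeting by age $t$ is thus asymptotically at most $a_i+\int_0^tz(A_r)\,dr$. Count each label up to a fixed age, let $T\to\infty$ using Fatou's lemma, and then let that age tend to infinity. This gives $\Delta/\theta\ge\frac1n\sum_i\lambda_ig_i$. ∎

**Theorem 1.** *Assume (1). For every $G$ with maximum degree at most $d$, all $\lambda_i\le\lambda\le\lambda_0$, and every $C\ge\lambda^{1/2-\delta}$,*
$$\frac\theta4\Big(\Phi\big(9C\log(1/\lambda)\big)-2\lambda\Big)\ \le\ \Delta^*(C)\ \le\ K\big(\Phi(C/2)+\lambda\big).\tag{10}$$
*Moreover, if $s$ solves (8) with budget $9C\log(1/\lambda)$, then $P(s)$ has test rate at most $18C\log(1/\lambda)$ and average difference at most $K(\Delta^*(C)+\lambda)$.*

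**Proof:** Let $s$ solve (8) with budget $C/2$, so that $\Psi(s)\le2\lambda/C\le2\lambda^{1/2+\delta}$. By Lemma 2, the test rate of $P(s)$ is at most $C/2+K\lambda^{1/2}\le C$. This proves the upper bound.

For the lower bound, we may now restrict attention to feasible policies with $\Delta\le K\lambda^{1/2+\delta}$. For these, Lemma 3 gives
$$\bar a\le K\lambda^{1/2}\le C/2,\qquad\bar z\le2C .\tag{11}$$
Set $s_j=C+4z_j\log(1/\lambda)$, so that $\bar s\le9C\log(1/\lambda)$. At most $Cn$ people have $a_i>1/2$. By (5), they contribute at most $\lambda$ to $\Psi(s)$.

Let $a_i\le1/2$, and let $t^*$ be the first time at which $\int_0^tz(A^i_r)\,dr=1/4$. The expected person-time before $t^*\wedge\varphi_i$ is at most $4g_i$. Let $\sigma$ be the first ring in the outbreak under the rates $s$. Then $\mathbb P(t^*<\sigma)\le\lambda$. By (5) and (9),
$$F_i(s)\le4g_i+\frac1C\Big(\lambda+\frac{\beta d}{C\,(R-1)!}\Big)\le4g_i+1 .$$
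Thus $\Psi(s)\le4\Delta/\theta+2\lambda$, which proves the lower bound.

The last statement follows by applying the first paragraph with budget $18C\log(1/\lambda)$, and then using the lower bound. ∎

The comparison in Theorem 1 includes policies that test everyone simultaneously, use exact posterior probabilities, or isolate selected people permanently. In the next section, we remove the logarithmic factor for homogeneous networks.

## V. Average Difference for Homogeneous Networks

Let $L=\lceil1/\lambda\rceil$. We call $G$ *homogeneous* in either of two cases.

- It is connected and vertex-transitive, with $n\ge L$. In this case, every person is called *typical*.
- It is $d$-regular, and at least half of the people have a ball of radius $L$ that is a tree. In this case, these people are called *typical*.

**Theorem 2.** *Assume (1), let $\lambda_i=\lambda\le\lambda_0$ for all $i$, and let $G$ be homogeneous. Then, for $\lambda^{1/2-\delta}\le C\le1$,*
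$$\frac{\theta\lambda}{128\,C}\le\Delta^*(C)\le\frac{K\lambda}C .$$

**Proof:** The upper bound follows from Theorem 1. For the lower bound, we use Lemma 3 with (11). Let $\kappa=1/(16C)$. For a typical $i$, stop the outbreak at the first time $t_i$ at which its person-time reaches $\kappa$, it reaches distance $L$ from $i$, or it dies out.

A simple path of $R$ people starts at $i$. By Lemma 1(b), the outbreak dies before time $\kappa$ with probability at most $1/8+o(1)$ as $\lambda\to0$. The expected number of infections up to $t_i$ is at most $\beta d\kappa$, so distance $L$ is reached with probability at most $\beta d\kappa/L=o(1)$. By (9), $\mathbb P(\varphi_i<t_i)=o(1)$.

Hence, with probability at least $3/4$, the person-time at $t_i$ equals $\kappa$ and $t_i\le\varphi_i$. It follows that
$$g_i\ge\kappa\Big(\frac34-a_i-\sum_jp_{ij}z_j\Big),\qquad p_{ij}=\mathbb E\int_0^{t_i}\mathbb 1\{j\in A^i_t\}\,dt .$$

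We have $\sum_jp_{ij}\le\kappa$. The sum of $p_{ij}$ over typical $i$ is also at most $\kappa$. In the transitive case, this holds because all row and column sums are equal. In the other case, $p_{ij}$ depends only on the distance between $i$ and $j$, and the spheres around $j$ are no larger than those in the $d$-regular tree.

Summing over the typical people gives
$$\frac1n\sum_ig_i\ge\kappa\Big(\frac38-K\lambda^{1/2}-2C\kappa\Big)\ge\frac\kappa8 ,$$
and Lemma 3 completes the proof. ∎

In the next section, we consider what happens when the budget is smaller.

## VI. Average Difference with Insufficient Test Rates

We call $G$ an *$(h,\gamma)$-expander* if every set $S$ with $|S|\le\gamma n$ has at least $h|S|$ edges to its complement. The next theorem does not need (1).

**Theorem 3.** *Let $G$ be an $(h,\gamma)$-expander with maximum degree at most $d$ and $\beta h>\mu$. Let $\lambda_i=\lambda$ for all $i$, and let*
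$$\alpha>\alpha_0=\frac{\beta(d-2)}{\beta(d-2)+\beta h-\mu}.$$
*There are $\varepsilon,\lambda_0>0$, depending only on $d,h,\gamma,\beta,\mu,\theta,\alpha$, such that the following hold for $\lambda\le\lambda_0$ and $n\ge n_0(\lambda)$.*

*(a) $\Delta^*(\lambda^\alpha)\ge\varepsilon$.*

*(b) Every Poisson policy with test rate at most $\varepsilon/\log(1/\lambda)$ has $\Delta\ge\varepsilon$.*

**Proof:** Constants in this proof may depend on the listed parameters, and $o(1)$ refers to $\lambda\to0$ with $n$ large enough in terms of $\lambda$. We may take $\alpha<1$. Let $g=\beta(d-2)$. Choose $h_1<h$, $b\in(\mu,\beta h_1)$, and exponents such that
$$\frac g{g+b-\mu}<\alpha_1<\alpha_2<\alpha_3<\alpha .$$
Set
$$T_1=\frac{\alpha_1\log(1/\lambda)}g,\qquad T=T_1+\frac{2\log(1/\lambda)}{b-\mu},\qquad m=\lambda^{\alpha_3}n .$$

*Step 1: An expanding set without marks.* We use a standard pruning argument, as in [16]. Let $|Q|\le\varepsilon_1n$, where $\varepsilon_1$ is a small constant. Let $J$ be a largest set outside $Q$ such that $|J|\le\gamma n$ and at most $h_1|J|$ edges lead from $J$ to $W=(Q\cup J)^c$.

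Expansion gives $|J|\le d|Q|/(h-h_1)\le\gamma n/4$, and so $|W|\ge n/2$. By maximality, every $S\subseteq W$ with $|S|\le\gamma n/2$ has at least $h_1|S|$ edges to $W\setminus S$.

In Steps 2 and 3, we consider a window $[0,T]$ that starts from any state whose marked set $Q$ has at most $\varepsilon_1n$ people, and any policy that makes at most $m$ tests in the window.

*Step 2: Most new outbreaks are not tested.* Let $\Gamma(j)$ be the set of $i$ such that $(i,0)$ is joined to $(j,T_1)$ when recovery events are ignored. A connected set of $k$ people has at most $(d-2)k+2\le(d-2)(k+2)$ outgoing edges. By time reversal, $|\Gamma(j)|$ is dominated by a Yule process of rate $g$ started from three individuals and run for time $T_1$. This is a sum of three geometric variables of mean $\lambda^{-\alpha_1}$.

Call $j$ *heavy* if $|\Gamma(j)|>\lambda^{-\alpha_2}$. The union $E$ of the sets $\Gamma(j)$ over heavy $j$ has expected size $o(n)$.

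Call $i\in W$ *fertile* if it has no recovery event in $[0,1]$, and $(i,1)$ is joined within $W$ to at least
$$k=\big\lceil e^{(b-\mu)(T_1-1)}/2\big\rceil$$
people at time $T_1$. By Step 1, an outbreak within $W$ dominates a linear birth–death process with rates $b$ and $\mu$ until its size reaches $\gamma n/2$. It reaches this size by time $T_1$ with probability $o(1)$. The Paley–Zygmund inequality then shows that $i$ is fertile with probability at least a constant $p>0$. Thus, with probability at least $p/4$, there are at least $pn/4$ fertile people.

Now condition on all randomness except the imports during $[0,1]$. Reveal these imports on $E$ at the outset, and on $\Gamma(j)$ whenever $j$ is tested by time $T_1$. The revealed imports determine each test result, and hence the next test. The unrevealed imports therefore remain independent, with their original law. At most $|E|+m\lambda^{-\alpha_2}$ people are revealed. With probability at least $p/4-o(1)$, at least $pn/8$ fertile people remain unrevealed.

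For such a person $i$, no $j$ with $i\in\Gamma(j)$ is heavy or is tested by time $T_1$. The paths from $i$ within $W$ therefore meet no marked person. An import at $i$ during $[0,1]$ makes a specified set $S_i\subseteq W$ of $k$ people undetected at time $T_1$. Each person belongs to at most $\lambda^{-\alpha_2}$ of these sets.

With conditional probability $1-o(1)$, at least $p\lambda n/16$ of the unrevealed fertile people receive an import. The expected sum of $|S_i\cap S_{i'}|$ over pairs of them is at most $\lambda^{2-\alpha_2}nk=o(\lambda nk)$. Hence, with probability at least $p/4-o(1)$,
$$|U_{T_1}\cap W|\ge p\lambda nk/32\ge\lambda^{\alpha_2}n .\tag{12}$$
The last inequality holds because $1-\alpha_1(b-\mu)/g<\alpha_1$.

*Step 3: The tests cannot catch up.* For $t\ge T_1$, let $Y_t$ be $|U_t\cap W|$ plus the number of detections in $W$ since $T_1$. Tests do not decrease $Y_t$, and recoveries decrease it at rate at most $\mu Y_t$. At most $m$ people in $W$ are marked. Thus, while $\lambda^{\alpha_2}n/2\le Y_t\le\gamma n/2$, it increases at rate at least
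$$\beta\big(h_1(Y_t-m)-dm\big)\ge bY_t .$$

On the event (12), compare $Y_t$ with the birth–death process started from $\lfloor\lambda^{\alpha_2}n\rfloor$, with births suppressed at $\lfloor\gamma n/2\rfloor$. As $n\to\infty$, this process divided by $n$ converges in probability, uniformly on $[T_1,T]$, to $\min\{\lambda^{\alpha_2}e^{(b-\mu)(t-T_1)},\gamma/2\}$. The comparison therefore lasts until $T$ with probability $1-o(1)$. Since $|U_T|\ge Y_T-m$,
$$\mathbb P(|U_T|\ge\gamma n/4)\ge p/8 .\tag{13}$$

*Step 4: Long-term averages.* Take any policy with test rate at most $\lambda^\alpha$, and start the window at a uniformly chosen time in a long horizon. By (3), more than $\varepsilon_1n$ people are marked at its start with probability at most $K(\Delta+\lambda)$. The window contains more than $m$ tests with probability at most $2\lambda^{\alpha-\alpha_3}T=o(1)$. At its end, at least $\gamma n/4$ people are undetected with probability at most $K\Delta+o(1)$.

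Applying (13) to the policy stopped after $m$ tests gives $p/8\le K\Delta+o(1)$. This proves (a).

For (b), add to $Q$ every person who is unmarked at the start of the window and whose clock of rate $s_i$ rings in it. Each of them is tested, so a test rate $C$ adds at most $CTn$ people in time average. The enlarged set is independent of the arrows, recovery events and imports in the window.

When this set has at most $\varepsilon_1n$ people, nobody in the resulting $W$ is marked during the window. With probability $1-o(1)$, imports leave at least $\lambda e^{-\mu}n/4$ people of $W$ undetected at time 1. The comparison of Step 3, now with $m=0$, gives $|U_T|\ge\gamma n/4$ with probability $1-o(1)$. Hence $1\le K(\Delta+CT)+o(1)$, which proves (b). ∎

**Corollary 1.** *Assume (1), let $\lambda_i=\lambda\le\lambda_0$ for all $i$, and let $G$ be a uniformly random $d$-regular graph. There is $\varepsilon>0$, independent of $\lambda$, such that with probability tending to one as $n\to\infty$,*
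$$\Delta^*(C)\ge\varepsilon\quad\text{for }C\le\lambda^{1/2+\delta},\qquad\quad\frac{\theta\lambda}{128\,C}\le\Delta^*(C)\le\frac{K\lambda}C\quad\text{for }\lambda^{1/2-\delta}\le C\le1,$$
*and every Poisson policy with test rate at most $\varepsilon/\log(1/\lambda)$ has $\Delta\ge\varepsilon$.*

**Proof:** For some $\gamma=\gamma(d,\delta)>0$, the graph is a $(d-2-\delta,\gamma)$-expander with probability tending to one [17, Theorem 4.16]. Its number of cycles of any fixed length is bounded in probability [18], so it is also homogeneous with probability tending to one. Since $\mu/\beta\le\delta$, we have $\alpha_0\le1/(2-2\delta)<1/2+\delta$. The result follows from Theorems 2 and 3. ∎

## VII. Average Difference with Tests That Reveal Past Infections

In Theorem 1, condition (1) is needed only to trace across people who have recovered. In this section, each test also reports whether the person has been infected at any time since that person's previous test. The mark still records the current status.

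Let $H^i_t=\bigcup_{r\le t}A^i_r$. Replace $s(A^i_r)$ by $s(H^i_r)$ in (4), and define $\Psi$, $\Phi$ and $\Delta^*$ accordingly. Problem (8) remains convex, and (5) remains valid.

We also modify $P(s)$. A round tests only the centers and their neighbors. In addition to the marked people, everyone whose test reports a present or past infection, either in this round or in surveillance since the previous round, is a center.

**Theorem 4.** *With these tests and definitions, Theorem 1 holds for all $\beta,\mu>0$, without (1). The upper bound in (10) holds already for $C\ge K\sqrt\lambda$.*

**Proof:** In the proof of Lemma 2, start the family at an import. Let $\rho$ be the first time at which $A_t$ contains a marked person or a member of $H^i_t$ is tested. Then $\rho$ is no later than the first surveillance ring in $H^i_t$, and (7) holds as before.

Let $H$ again be the set of people who belong to the family by time $\zeta$. No member of $H$ is tested between joining the family and time $\rho$. Hence every member who is tested in $[\rho,\zeta]$ after joining is a center. Some center is in $H$ or adjacent to it, and $H$ is connected. Thus, all of $H$ is tested in the round, and $D_\zeta=\emptyset$.

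Each infection accounts for at most one more center than before, namely at the first test after recovery. Each center causes at most $d+1$ tests. Lemma 2 therefore holds without the factor $\lambda^{-\delta}$. For $s$ solving (8) with budget $C/2$, the test rate is at most $C/2+K(\lambda/C+\lambda)$. This is at most $C$ once $C$ exceeds a large constant times $\sqrt\lambda$.

In Lemma 3, we also declare a meeting when a former member of the outbreak is tested. Before a meeting, the policy again sees the same results in both systems. The lemma thus holds with $z(H^i_r)$ in place of $z(A^i_r)$, and the proof of Theorem 1 applies with the same replacement. ∎

## VIII. Conclusion and Discussion

We considered timely tracking of a rarely imported infection on a bounded-degree network, with error-free and instantaneous tests. Under (1), and for $C\ge\lambda^{1/2-\delta}$, we showed that convex optimization of surveillance rates followed by tracing is near-optimal among all adaptive policies. On large random regular networks with equal import rates, the optimal average difference falls from a constant to $O(\lambda^{1/2+\delta})$ as the budget rises from $\lambda^{1/2+\delta}$ to $\lambda^{1/2-\delta}$.

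The lower bound on the budget depends on expansion. Suppose that removing $\varepsilon n$ people leaves components of size at most $k$, as is possible with $k=k(d,\varepsilon)$ in bounded-degree planar graphs [19]. Mark the removed people permanently, and test all others simultaneously with period $T=\varepsilon/(\lambda k)$. An error for one of the others requires either an import into its component during the current or previous period, or an infection lasting a whole period. Thus, the budget $k\lambda/\varepsilon$, which is linear in $\lambda$, gives $\Delta\le3\varepsilon+e^{-\mu T}$.

Several questions remain open. For fixed $\beta/\mu$, Corollary 1 locates the critical exponent only to within $O(\log d/\log(\beta/\mu))$ of $1/2$, and the constant $K_0$ is far from optimized. We do not determine the exponent for moderately contagious diseases when tests reveal only the current status. Our budget is a long-term average and allows bursts of tests. One can also study peak constraints, delayed results, and the erroneous tests of [1, Section V].

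## References

[1] M. Bastopcu and S. Ulukus, "Using timeliness in tracking infections," *Entropy*, vol. 24, no. 6, 779, 2022. arXiv:2203.03602.

[2] N. Akar and S. Ulukus, "Query-based sampling of heterogeneous CTMCs: Modeling and optimization with binary freshness," *IEEE Transactions on Communications*, 2024.

[3] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems," arXiv:2601.22098.

[4] I. Cosandal, S. Ulukus, and N. Akar, "When and which sensor to observe? Timely tracking of a joint Markov source," arXiv:2606.30623.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, "When is a network epidemic hard to eliminate?" *Mathematics of Operations Research*, vol. 42, 2017.

[6] J. Hoffmann and C. Caramanis, "The cost of uncertainty in curing epidemics," arXiv:1711.00167.

[7] Y. Ding, S. K. Agrawal, J. Cao, L. Meyers, and J. J. Hasenbein, "Surveillance testing for rapid detection of outbreaks in facilities," arXiv:2110.00170.

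[8] V. L. J. Somers and I. R. Manchester, "Minimizing the risk of spreading processes via surveillance schedules and sparse control," arXiv:2107.05878.

[9] D. Scarselli, N. B. Budanur, M. Timme, and B. Hof, "Discontinuous epidemic transition due to limited testing," arXiv:2006.08005.

[10] R. Epanchin-Niell, R. Haight, L. Berec, J. Kean, and A. Liebhold, "Optimal surveillance and eradication of invasive species in heterogeneous landscapes," *Ecology Letters*, vol. 15, 2012.

[11] V. Bansaye, C. Gu, and L. Yuan, "A growth-fragmentation-isolation process on random recursive trees and contact tracing," arXiv:2109.05760.

[12] B. Drossel and F. Schwabl, "Self-organized critical forest-fire model," *Physical Review Letters*, vol. 69, 1992.

[13] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[14] R. Durrett, "Oriented percolation in two dimensions," *Annals of Probability*, vol. 12, 1984.

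[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] A. Bagchi, A. Bhargava, A. Chaudhary, D. Eppstein, and C. Scheideler, "The effect of faults on network expansion," *Theory of Computing Systems*, vol. 39, 2006.

[17] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bulletin of the American Mathematical Society*, vol. 43, 2006.

[18] N. C. Wormald, "Models of random regular graphs," in *Surveys in Combinatorics*. Cambridge University Press, 1999.

[19] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM Journal on Computing*, vol. 9, 1980.
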